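# A short proof of convergence and asymptotic normality for the information stochastic gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information stochastic gradient (ISG) method of Zhou, Said and Berthoumieu estimates the parameters of an elliptically-contoured distribution (ECD), one sample at a time. Their main result is that estimates confined to a suitable compact set converge almost surely, have mean-square error $O(1/n)$, and are asymptotically normal. When the shape parameter is known, they are also efficient. This note derives all four conclusions from one inequality and one telescoping sum. The only substantial results quoted are the convergence of non-negative supermartingales and Lindeberg's theorem for independent variables. The proof treats the alternating algorithm itself, and holds on the event that the estimates stay confined, whatever its probability.

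*Keywords:* elliptically-contoured distribution, information gradient, stochastic approximation, Lyapunov function, asymptotic normality.

## 1. Introduction

Elliptically-contoured distributions go back to Kelker [3]. Two sub-families, the multivariate generalized Gaussian distributions (MGGD) and the Student-T distributions, are standard models for images and radar signals. Their parameters are usually fitted by fixed-point iterations, such as the one in [4], which read the entire dataset at every step.

Building on the natural gradient [5] and on Riemannian stochastic gradient descent [6], Zhou, Said and Berthoumieu [1] proposed a recursive alternative, the ISG method. Its convergence theorem consists of Propositions 2–4 and Corollary 1 of [1], and is the subject of this note. The batch method of [1] is not considered.

The proof in [1] is a reduction to the work of Zhou and Said [2]. There, convergence comes from the Robbins–Siegmund theorem. The rate comes from a second Lyapunov function and a curvature comparison inequality. Normality comes from a linearisation in normal coordinates, products of transition matrices, and the martingale central limit theorem, under a fourth-moment bound. The Euclidean ancestors of this argument are [7, 8, 9]. Limit theorems conditional on convergence appear in [10], and cyclic updates in [11]. A recent proof for convex costs goes through a diffusion limit [12].

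A recurring complication is that the Hessian controls the algorithm only close to the true parameter. One therefore proves convergence first, and then restarts the analysis in a small ball, as in [2, 12]. The time after which the estimates stay in this ball is random, so a mean-square bound for the original sequence requires a further argument.

The proof given here avoids this localisation. It rests on two ideas.

- Replace the Kullback–Leibler divergence $D$ by $V=De^{\kappa D}$. For large $\kappa$, this function contracts on the *whole* compact set, at a rate as close as desired to the one given by the Hessian. A single inequality then yields both convergence and the mean-square rate.
- In the linear coordinates $(\mu,\Sigma,\beta)$, multiply each eigen-component of the error by a suitable power of $n$. The recursion telescopes into a sum of *independent* variables and a negligible remainder.

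No curvature bound, transition matrix, martingale central limit theorem or fourth moment is needed.

Both ideas have precedents. Lyapunov functions of the form $f^pe^{\phi(f)}$ are due to Gadat and Panloup [13]. They use steps $n^{-b}$ with $b<1$, for which any positive contraction rate suffices. The point added here is that tuning $\kappa$ recovers the exact threshold required for steps $a/n$. Reduction to a weighted sum is the method of Sacks [8], and freezing the noise at the true parameter is familiar from [14]. The induction in Appendix B is a case of Chung's lemma [7], and the conditioning in Appendix C is Rényi's mixing argument [15].

Sections 2 and 3 fix the setting, and Section 4 states the results. Appendices A–C contain the entire proof of the theorem. Appendix D, which that proof does not use, checks the hypotheses for MGGD and Student-T models.

## 2. The estimation problem

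### 2.1. The ECD family

An ECD on $\mathbb R^m$ has a location $\mu\in\mathbb R^m$, a positive definite scatter matrix $\Sigma$, and a shape parameter $\beta>0$. With $\theta=(\mu,\Sigma,\beta)$, its density $p(x;\theta)$ has logarithm

$$
\ell(\theta;x)=\alpha(\beta)-\tfrac12\log\det\Sigma+h(\delta,\beta),\qquad \delta=(x-\mu)^\dagger\Sigma^{-1}(x-\mu).
$$

Here $\alpha$ and $h$ are continuously differentiable for $\delta,\beta>0$, and $h'$ stands for $\partial h/\partial\delta$. The main examples are

$$
h=-\tfrac12\delta^\beta\quad\text{(MGGD)},\qquad h=-\tfrac{\beta+m}{2}\log(1+\delta/\beta)\quad\text{(Student-T)}.
$$

The cases $\theta=(\Sigma)$ and $\theta=(\mu,\Sigma)$ are included throughout, by deleting the known components. In each case, the parameter space $\Theta$ is an open convex subset of a vector space, whose dimension is denoted $d$.

### 2.2. Problem formulation

The samples $x,x_1,x_2,\dots$ are independent, with density $p(\cdot\,;\theta^*)$. The true parameter $\theta^*$ is to be found by minimising

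$$
D(\theta)=\mathbb E\,[\ell(\theta^*;x)-\ell(\theta;x)]\ \ge 0 .
$$

## 3. Necessary geometric concepts

The metric of [1] is the Fisher information, with the cross terms between the three blocks removed:

$$
\|v\|_\theta^2=I_\mu\, v_\mu^\dagger\Sigma^{-1}v_\mu+I_1\operatorname{tr}\!\big[(\Sigma^{-1}v_\Sigma)^2\big]+I_2\big[\operatorname{tr}(\Sigma^{-1}v_\Sigma)\big]^2+I_\beta\, v_\beta^2 . \tag{1}
$$

Its coefficients depend only on $\beta$. Their values will not matter, as long as (1) is positive definite and continuous in $\theta$. The gradient for this metric is written $\nabla$, and ordinary derivatives are written $\partial$.

Put $|\cdot|=\|\cdot\|_{\theta^*}$, and express $z=\theta-\theta^*$ in an orthonormal basis for this norm. The Riemannian distance $\operatorname{dist}(\theta^*,\theta)$ is $O(|z|)$ on compact sets, as is the closed-form product distance of [1]. As $z\to0$, the Riemannian distance is $|z|+o(|z|)$, and normal coordinates at $\theta^*$ are $z+o(|z|)$. It is therefore enough to prove rates and limit laws for $z$.

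Steps are taken with the retraction

$$
R_\theta(v)=\big(\mu+v_\mu,\ \Sigma\exp(\Sigma^{-1}v_\Sigma),\ \beta\exp(v_\beta/\beta)\big).
$$

If $\theta$ and $\theta'=R_\theta(v)$ lie in a fixed compact subset of $\Theta$, then

$$
|\theta'-\theta|\le C|v|,\qquad |\theta'-\theta-v|\le C|v|^2 . \tag{2}
$$

For $|v|\le1$ this is Taylor's formula, and for $|v|>1$ it holds because $\theta'-\theta$ is bounded. Here and below, $C$ is a deterministic constant, independent of $n$, which may change from line to line.

## 4. The ISG method

### 4.1. Stochastic gradient

Let $u(\theta;x)=\nabla\ell(\theta;x)$, with blocks $u_\mu,u_\Sigma,u_\beta$. Given $\theta_0$ and $a>0$, Algorithm 2 of [1] updates the blocks in turn, using the same sample:

$$
\theta_n=R_{\theta_{n-1}}\Big(\frac an\,U_n\Big),\qquad
U_n=\begin{pmatrix}u_\mu(\mu_{n-1},\Sigma_{n-1},\beta_{n-1};x_n)\\ u_\Sigma(\mu_{n},\Sigma_{n-1},\beta_{n-1};x_n)\\ u_\beta(\mu_{n},\Sigma_{n},\beta_{n-1};x_n)\end{pmatrix}. \tag{3}
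$$

As in [1], let $S_0$ be a compact neighbourhood of $\theta^*$ which contains $\theta_0$, and in which $\theta^*$ is the only stationary point of $D$. It need not be convex. Let $K$ be the product of its projections onto the blocks.

The regularity of the model is left implicit in [1]. The following conditions are assumed in Propositions 1–3 and Corollary 1.

**(R1)** Near $S_0$, the derivative $\partial D$ is locally Lipschitz and $\mathbb E\,u(\theta;x)=-\nabla D(\theta)$. At $\theta^*$, $D$ is twice differentiable, with positive definite Hessian $\mathcal H$.

**(R2)** As $\theta\to\theta^*$, $u(\theta;x)\to u(\theta^*;x)$ in mean square.

**(R3)** There is a measurable $M(\theta;x)\ge1$, with $\sup_{\theta\in S_0}\mathbb E\,M(\theta;x)^2<\infty$, such that for each $\theta\in S_0$, almost every $x$, and all $\theta'\in K$,

$$
|u(\theta;x)|\le M(\theta;x),\qquad |\partial_j\ell(\theta';x)-\partial_j\ell(\theta;x)|\le M(\theta;x)\,|\theta'-\theta|\quad(j=\Sigma,\beta).
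$$

Apart from the last inequality, these are the hypotheses of [2], with continuity and bounded fourth moments weakened to (R2). The last inequality serves only to control the bias caused by reusing $x_n$ in (3), which the argument in [1] does not address. It can be dropped if $\theta=(\Sigma)$, or if the blocks are updated simultaneously.

Write $z_n=\theta_n-\theta^*$, let $\lambda$ be the smallest eigenvalue of $\mathcal H$, and set

$$
\Omega_n=\{\theta_0,\dots,\theta_n\in S_0\},\qquad \Omega_\infty=\bigcap_n\Omega_n,\qquad \mathcal G^*=\mathbb E\big[u(\theta^*;x)\,u(\theta^*;x)^\dagger\big].
$$

**Proposition 1 (convergence).** *For every $a>0$, $\theta_n\to\theta^*$ almost surely on $\Omega_\infty$.*

**Proposition 2 (mean-square rate).** *If $a>1/(2\lambda)$, then $\mathbb E\big[\operatorname{dist}^2(\theta^*,\theta_n)\,\mathbf 1_{\Omega_n}\big]=O(1/n)$.*

**Proposition 3 (asymptotic normality).** *Let $a>1/(2\lambda)$ and $\mathbb P(\Omega_\infty)>0$. Conditionally on $\Omega_\infty$, $\sqrt n\,z_n$ converges in distribution to $\mathcal N(0,\mathcal G)$, where $\mathcal G$ is the unique solution of*

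$$
A\mathcal G+\mathcal GA=-a^2\mathcal G^*,\qquad A=\tfrac12 I-a\mathcal H . \tag{4}
$$

The corollary uses, as [1, 2] do, Fisher's identity: $\mathcal H$ equals the Fisher information matrix at $\theta^*$.

**Corollary 1 (efficiency).** *If $\theta=(\Sigma)$ or $\theta=(\mu,\Sigma)$, then (1) is the Fisher metric, and Propositions 2 and 3 apply whenever $a>1/2$. For $a=1$, the covariance $\mathcal G=I$ attains the Cramér–Rao bound, and the conditional law of $n\operatorname{dist}^2(\theta^*,\theta_n)$ converges to $\chi^2(d)$.*

In [1], the estimates are assumed to remain in $S_0$. Putting $\mathbb P(\Omega_\infty)=1$ removes the indicator and the conditioning, and gives the statements of [1].

**Remark.** There is a good reason to work on the event $\Omega_\infty$: with or without (R3), its probability is less than one. Indeed, pairing $u_\Sigma$ with $\Sigma$ in (1) shows that $\operatorname{tr}(\Sigma^{-1}u_\Sigma)$ is a positive multiple of $-(m/2+\delta h')$. This is negative for some $\delta>0$. Otherwise $\delta^{m/2}e^h$ would be non-increasing, and the density would not be integrable near $\mu$.

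By continuity and compactness, there is then an $\eta>0$ such that, for large $n$ and from any point of $S_0$, step $n$ lowers $\log\det\Sigma$ by at least $\eta/n$ with positive probability. A long enough finite run of such steps leaves $S_0$.

### 4.2. MGGD and Student-T models

**Proposition 4.** *For MGGD and Student-T models with $m\ge2$, conditions (R1)–(R3) and Fisher's identity hold for every $\theta^*$ and every compact $S_0$. If $\beta$ is known, then $\theta^*$ is the only stationary point of $D$ in $\Theta$, so any compact neighbourhood of $\theta^*$ containing $\theta_0$ may serve as $S_0$.*

This includes MGGD models with $\beta<1/2$, whose location score is unbounded near $x=\mu$. Such models occur in the experiments of [1], but do not satisfy the continuity hypothesis of [2].

## Appendix A. Proof of Proposition 1

Write $u_n=u(\theta_{n-1};x_n)$ and $M_n=M(\theta_{n-1};x_n)$, and let $\mathcal F_n=\sigma(x_1,\dots,x_n)$.

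**One step of the algorithm.** Work on $\Omega_n$. The intermediate points in (3) lie in $K$, within $|z_n-z_{n-1}|$ of $\theta_{n-1}$. Each block of the metric is unaffected by the updates of earlier blocks. Thus (R3) gives

$$
|U_n-u_n|\le CM_n|z_n-z_{n-1}| .
$$

Since $S_0$ is bounded, $|U_n|\le CM_n$. Then (2) gives $|z_n-z_{n-1}|\le CM_n/n$, and hence $|U_n-u_n|\le CM_n^2/n$. Using (2) again, on $\Omega_n$,

$$
|z_n-z_{n-1}|\le \frac{CM_n}{n},\qquad \Big|z_n-z_{n-1}-\frac an u_n\Big|\le\frac{CM_n^2}{n^2}. \tag{5}
$$

**The Lyapunov function.** By (R1) and continuity of the metric,

$$
D=\tfrac12z^\dagger\mathcal Hz+o(|z|^2),\qquad \nabla D=\mathcal Hz+o(|z|). \tag{6}
$$

Fix $0<\rho<2\lambda$. Since $|\mathcal Hz|^2\ge\lambda\, z^\dagger\mathcal Hz$, the inequality $\|\nabla D\|_\theta^2\ge\rho D$ holds in an open ball around $\theta^*$. The rest of $S_0$ is compact and contains no stationary point, so $\kappa\|\nabla D\|_\theta^2\ge\rho$ there, for some $\kappa>0$. Consequently, $V=De^{\kappa D}$ satisfies

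$$
\partial V\cdot\nabla D=(1+\kappa D)\,e^{\kappa D}\,\|\nabla D\|_\theta^2\ \ge\ \rho V\qquad\text{on all of }S_0 . \tag{7}
$$

Any zero of $D$ is a minimum, hence stationary, so $D>0$ on $S_0\setminus\{\theta^*\}$. With (6), this gives $|z|^2\le CV$ and $|\partial V|^2\le CV$ on $S_0$.

**The inequality.** Put $V_n=V(\theta_n)$ on $\Omega_n$, and $V_n=0$ elsewhere. On $\Omega_{n-1}$,

$$
V_n\le V_{n-1}+\frac an\,\partial V(\theta_{n-1})\cdot u_n+\frac{CM_n^2}{n^2}.
$$

If $\theta_n\in S_0$, this follows from Taylor's formula and (5). If not, the left side is zero, and the right side is non-negative for large $C$, because $|\partial V|^2\le CV$ and $|u_n|\le M_n$. Take conditional expectations and apply (7):

$$
\mathbb E[V_n\mid\mathcal F_{n-1}]\le\Big(1-\frac{a\rho}{n}\Big)V_{n-1}+\frac{C_0}{n^2}, \tag{8}
$$

for a constant $C_0$. Outside $\Omega_{n-1}$, this inequality is trivial.

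**Conclusion.** By (8), $(V_n+C_0/n)_{n\ge1}$ is a non-negative supermartingale, so $V_n$ converges almost surely. Taking expectations in (8) and summing gives $\sum_n\mathbb EV_{n-1}/n<\infty$. Hence $\liminf\mathbb EV_n=0$, and the limit of $V_n$ is zero by Fatou's lemma. Finally, $|z_n|^2\le CV_n$ on $\Omega_n$. ∎

## Appendix B. Proof of Proposition 2

Choose $\rho<2\lambda$ with $q=a\rho>1$. Fix an integer $n_0\ge q$ and a number $B\ge\max\{n_0\mathbb EV_{n_0},\,C_0/(q-1)\}$. If $n>n_0$ and $(n-1)\mathbb EV_{n-1}\le B$, then (8) gives

$$
n\,\mathbb EV_n\le\frac{n-q}{n-1}B+\frac{C_0}{n}=B-\frac{(q-1)B}{n-1}+\frac{C_0}n\le B .
$$

By induction, $\mathbb E[|z_n|^2\mathbf 1_{\Omega_n}]\le C\,\mathbb EV_n=O(1/n)$. ∎

## Appendix C. Proof of Proposition 3 and Corollary 1

Choose the orthonormal basis so that $a\mathcal H=\operatorname{diag}(c_1,\dots,c_d)$. Every $c_i$ exceeds $1/2$. Define

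$$
\xi_k=u(\theta^*;x_k),\qquad w_k=\big(u_k-\xi_k+\nabla D(\theta_{k-1})\big)\mathbf 1_{\Omega_{k-1}} .
$$

The $\xi_k$ are i.i.d. and centred, with covariance $\mathcal G^*$. The $w_k$ are martingale differences, hence orthogonal. By (R2), (R3), Proposition 1 and bounded convergence,

$$
\mathbb E|w_k|^2\le\mathbb E\big[|u_k-\xi_k|^2\mathbf 1_{\Omega_{k-1}}\big]\to0 .
$$

**The telescoping sum.** Fix a coordinate $i$, and write $c=c_i$. Since $1-c/k=(1-1/k)^c+O(k^{-2})$, multiplying the second estimate in (5) by $k^c$ gives, on $\Omega_k$,

$$
k^cz_k^i-(k-1)^cz_{k-1}^i=a\,k^{c-1}\big(\xi_k^i+w_k^i+r_k\big), \tag{9}
$$

where

$$
|r_k|\le|\nabla D(\theta_{k-1})-\mathcal Hz_{k-1}|+CM_k^2/k .
$$

Set $r_k=0$ outside $\Omega_k$. For every $\varepsilon>0$, (6) gives $|\nabla D-\mathcal Hz|\le\varepsilon|z|+C_\varepsilon|z|^2$ on $S_0$. The bound of Appendix B therefore implies $\mathbb E|r_k|=o(k^{-1/2})$.

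Sum (9) over $1\le k\le n$ and divide by $n^{c-1/2}$. Because $c>1/2$, the contribution of the $w_k^i$ has second moment

$$
n^{1-2c}\sum_{k\le n}o(k^{2c-2})\to0,
$$

and the contribution of the $r_k$ has first absolute moment at most

$$
n^{1/2-c}\sum_{k\le n}o(k^{c-3/2})\to0 .
$$

It follows that

$$
\mathbb E\big[\,|\sqrt n\,z_n-T_n|\,\mathbf 1_{\Omega_\infty}\big]\to0,\qquad\text{where}\quad T_n^i=\frac a{\sqrt n}\sum_{k=1}^n\Big(\frac kn\Big)^{c_i-1}\xi_k^i . \tag{10}
$$

**The limit law.** The weights in $T_n$ tend to zero uniformly in $k$, and the sum of their squares is bounded. As the $\xi_k$ are i.i.d. and square-integrable, Lindeberg's condition holds. Moreover,

$$
\operatorname{Cov}(T_n^i,T_n^j)\to a^2\mathcal G^*_{ij}\int_0^1t^{c_i+c_j-2}\,dt=\frac{a^2\mathcal G_{ij}^*}{c_i+c_j-1}=\mathcal G_{ij},
$$

where the last equality is (4), read entry by entry. Thus $T_n\Rightarrow\mathcal N(0,\mathcal G)$.

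For fixed $N$, the first $N$ terms of $T_n$ tend to zero, and the others are independent of $\Omega_N$. So the same limit holds conditionally on $\Omega_N$. Since $\mathbb P(\Omega_N\setminus\Omega_\infty)\to0$, it also holds conditionally on $\Omega_\infty$. With (10), this proves Proposition 3. ∎

**The corollary.** The score for $\mu$ is odd in $x-\mu$, and the score for $\Sigma$ is even, so they are uncorrelated. When $\beta$ is known, (1) is therefore the full Fisher metric. In an orthonormal basis, the Fisher matrix, $\mathcal G^*$ and $\mathcal H$ all equal $I$. Hence $\lambda=1$ and $\mathcal G=\frac{a^2}{2a-1}I$, which gives every assertion. ∎

## Appendix D. Proof of Proposition 4

**Bounds.** Let $\theta$ range over a compact convex set $K'\subset\Theta$ with $K$ in its interior. Let $b$ be the least value of $\beta$ on $K'$, and fix $0<\varepsilon<\min(b,1)$. Define

$$
\begin{aligned}
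&\text{MGGD:}&& F(x)=C(1+|x|)^C, && \bar p(x)=C\exp(-|x|^b),\\
&\text{Student-T:}&& F(x)=C\log(2+|x|), && \bar p(x)=C(1+|x|)^{-m-b},
\end{aligned}
$$

and $W(\theta;x)=F(x)(1+|x-\mu|^{\varepsilon-1})$. For large $C$, $x\ne\mu$ and $j=\Sigma,\beta$,

$$
p\le\bar p,\qquad |\ell|+|\partial\ell|+|\partial\partial_j\ell|\le W,\qquad|\partial^2\ell|\le W^2 . \tag{11}
$$

For Student-T, these derivatives have no singularity and grow at most logarithmically. For MGGD, put $r=|x-\mu|$. A derivative of $\delta^\beta$ of order at most two, with $i$ differentiations in $\mu$, is $O(r^{2\beta-i}(1+\log^2r))$, which gives (11).

**Conditions (R1) and (R2).** Every $F^k\bar p$ is bounded and integrable, and $2-2\varepsilon<m$. Hence $\sup_\theta\int W^{s}\bar p\,dx<\infty$ for some $s>2$. By uniform integrability, any function bounded by $CW^2$, and continuous in $\theta$ for $x\neq\mu$, defines a continuous map from $K'$ to $L^1(\bar p\,dx)$. In particular, the metric is continuous, and $\partial\ell$ is continuous in mean square.

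Since $m\ge2$, a given segment in $\mathbb R^m$ misses almost every $x$. Integration along segments and Fubini's theorem then show that $D$ and $\int p\,dx\equiv1$ are $C^2$, with derivatives taken under the integral sign. This gives Fisher's identity. It also gives (R1) and (R2), once the Fisher matrix is shown to be positive definite.

Put $y=\Sigma^{-1/2}(x-\mu)$ and $Q=\Sigma^{-1/2}v_\Sigma\Sigma^{-1/2}$, and suppose that

$$
\partial\ell\cdot v=-2h'\,y^\dagger\Sigma^{-1/2}v_\mu-h'\,y^\dagger Qy-\tfrac12\operatorname{tr}Q+(\alpha'+\partial_\beta h)\,v_\beta
$$

vanishes identically. Its odd part gives $v_\mu=0$. In both families, $|\partial_\beta h|/(1+\delta|h'|)\to\infty$ as $\delta\to\infty$, so $v_\beta=0$. Letting $y\to0$ gives $\operatorname{tr}Q=0$, and then $Q=0$. Thus $v=0$, as required.

**Condition (R3).** For $j=\Sigma,\beta$, the function $\partial_j\ell$ extends continuously to $x=\mu$. Fix $x\ne\mu$, and put $\tau=|\mu'-\mu|/|x-\mu|$. Along the segment from $\theta$ to $\theta'$, the location $\mu_t$ satisfies $|x-\mu_t|\ge|x-\mu|\,|1-\tau t|$. By (11),

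$$
|\partial_j\ell(\theta';x)-\partial_j\ell(\theta;x)|\le|\theta'-\theta|\,W(\theta;x)\int_0^1\big(1+|1-\tau t|^{\varepsilon-1}\big)\,dt .
$$

The integral is bounded uniformly in $\tau\ge0$, so one may take $M=CW$.

**Stationary points.** Let $\beta$ be known, and let $(\mu,\Sigma)$ be stationary. Write $p^*=p(\cdot\,;\theta^*)$ and $\nu=(\Sigma^*)^{-1}(\mu^*-\mu)$. Stationarity in $\mu$, after pairing $y$ with $-y$, gives

$$
\int h'(y^\dagger\Sigma^{-1}y,\beta)\,(\nu^\dagger y)\,\big[p^*(\mu+y)-p^*(\mu-y)\big]\,dy=0 .
$$

Since $h'<0$, the bracket has the sign of $\nu^\dagger y$. This forces $\nu=0$, that is, $\mu=\mu^*$.

The scatter matrix is handled by the usual geodesic convexity argument [16, 1]. Write $\Sigma^*=LL^\dagger$ and $\Sigma=Le^{S}L^\dagger$, with $S=\operatorname{diag}(s_i)$, and put $y=L^{-1}(x-\mu^*)$. Up to an affine function of $t$,

$$
D(\mu^*,Le^{tS}L^\dagger)=\mathbb E\big[-h(e^{\psi(t)},\beta)\big],\qquad\psi(t)=\log\sum_iy_i^2e^{-ts_i}.
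$$

If $S\ne0$, then almost surely $\psi$ is convex and is constant on no interval. In both families, $s\mapsto-h(e^s,\beta)$ is strictly increasing and strictly convex. The displayed function of $t$ is therefore strictly convex, and cannot be stationary at both $t=0$ and $t=1$. Hence $\Sigma=\Sigma^*$. ∎
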